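\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\bn}{\mathbf n}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\dv}{div}

\title{A short error analysis of a nonconforming finite element method for
gradient constrained optimal control on convex polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} {\small We give a short proof of the energy norm
error estimate of Porwal and Shakya for the bubble enriched Morley method,
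applied to an elliptic optimal control problem with bounds on the control and
on the gradient of the state. The domain is a convex polygon, the mesh is
quasi-uniform, and a Slater condition is assumed. We show that the error is
$O(h^\tau)$ if $0<\tau<\frac12$, the optimal state lies in $H^{2+\tau}$ and the
adjoint state lies in $H^\tau$. Under the regularity used by Porwal and Shakya,
this contains their rate. The proof compares the discrete solution with the
exact state of one admissible control. It needs no enriching operator, no
multiplier for the control constraints, and no separate regularity assumption
on the multiplier for the gradient constraint. For $\tau<\frac13$ the
assumption on the adjoint state can be dropped.}

\medskip
\noindent\textbf{Key words.} Optimal control, gradient constraint, fourth order
variational inequality, nonconforming finite elements, a priori error estimate.

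\section{Introduction}

Bounds on the gradient of the state arise in optimal control when stresses or
temperature gradients have to be limited. Their Lagrange multipliers are
measures, and the adjoint equation contains the divergence of such a measure.
This makes the error analysis harder than for control constraints alone, where
it goes back to Falk \cite{Falk}.

Optimality conditions for gradient constrained problems were obtained by Casas
and Fern\'andez \cite{CF}. Deckelnick, G\"unther and Hinze \cite{DGH} analyzed a
Raviart--Thomas discretization with elementwise constraints. Conforming
discretizations were studied by G\"unther and Hinze \cite{GH} and by Ortner and
Wollner \cite{OW}.

Another approach eliminates the control and leads to a fourth order variational
inequality for the state. For pointwise state constraints, Brenner and Sung
\cite{BS} gave a general convergence analysis; see also the survey \cite{Br}.
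The authors of \cite{BGPS} included control constraints, using the Morley
element, and derivative constraints in one dimension were treated in
\cite{BSW}. Porwal and Shakya \cite{PS} carried this approach over to gradient
constraints in the plane. Their main result \cite[Theorem 4.1]{PS} is the energy
norm estimate
\begin{equation}\label{PS}
\|y^*-y_h^*\|_h\le Ch^{\min\{\gamma-\delta,\;1-\gamma-\delta,\;\gamma\}},
\end{equation}
where $\gamma,\delta>0$ describe the regularity $y^*\in H^{2+\gamma}(\Omega)$ of
the state and $p^*\in W^{\gamma,2/(1+\delta)}(\Omega)$ of the adjoint state.
Their argument uses an enriching operator into the Hsieh--Clough--Tocher space,
three lemmas on that operator, and a splitting of each multiplier term into four
parts. It also uses a negative order Sobolev bound on the measure, whose proof
is only indicated.

The aim of this article is a simpler proof of \eqref{PS}. We choose an
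admissible control with the same element means as the discrete control, and
insert its exact state into the optimality condition. The control constraints
then produce no term at all. The equality of the means takes care of the
nonconformity (Lemma~\ref{lem:fe}), and the gradient constraint is handled by
one pointwise inequality. The bound needed on the measure is proved from the
adjoint equation (Lemma~\ref{lem:mu}).

Several ingredients have precedents. Testing with the exact state of a discrete
control is customary in control based analyses such as \cite{DGH,OW}, and a
Poisson solve serves as the enriching operator for the $P_1$ methods of
\cite{BGS}. We start from the discrete variational inequality as in
\cite{BS,PS}. The edge identity in Lemma~\ref{lem:fe} is the one behind discrete
Miranda--Talenti identities, cf.\ \cite{GaT}. Lemma~\ref{lem:mu} imitates the
monotonicity formulas of geometric measure theory \cite{All}; for other
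regularity results on measures with values in a cone, see \cite{ADHRS}.

The problem is to find the minimizer $(y^*,u^*)\in H^1_0(\Omega)\times
L^2(\Omega)$ of
\begin{equation}\label{cost}
\frac12\int_\Omega(y-y_d)^2\,dx+\frac\beta2\int_\Omega u^2\,dx
\end{equation}
subject to
\begin{equation}\label{constraints}
-\Delta y=u,\qquad |\nabla y|\le1,\qquad u_a\le u\le u_b\qquad\text{in }\Omega.
\end{equation}
Here $\beta>0$, $y_d\in L^2(\Omega)$, and $u_a<u_b$ belong to
$W^{1,\infty}(\Omega)$. The domain $\Omega\subset\R^2$ is a bounded convex
polygon. In \cite{PS} the boundary is called smooth, but the method there
triangulates $\Omega$ itself and rests on the identity \eqref{MT} below, which
fails by a curvature term on a curved boundary. Both require a polygon, and we
make no claim for curved domains.

Section 2 contains the optimality condition and two regularity lemmas.
Section 3 describes the discrete problem and proves a consistency lemma. The
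error estimates follow in Section 4. The method is unchanged, and we refer to
\cite{PS} for computations.

\section{The control problem}

In this section we collect what is needed about the continuous problem. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.
Constants $C$ may depend on the data, the exact solution, the exponents and the
quasi-uniformity of the mesh, but not on the mesh size.

Let $V=H^2(\Omega)\cap H^1_0(\Omega)$. On a convex polygon \cite{Gri} we have
$\|v\|_{H^2(\Omega)}\le C\|\Delta v\|$ and
\begin{equation}\label{MT}
(\Delta v,\Delta w)=\int_\Omega D^2v:D^2w\,dx\qquad\forall v,w\in V,
\end{equation}
and $-\Delta:W^{2,r}(\Omega)\cap H^1_0(\Omega)\to L^r(\Omega)$ is an isomorphism
for some $r>2$. Hence the set
\[
\Y=\{v\in V:\ u_a\le-\Delta v\le u_b\}
\]
is bounded in $W^{2,r}(\Omega)\subset C^1(\bar\Omega)$. Put
$\K=\{v\in\Y:|\nabla v|\le1\}$ and $\A(v,w)=\beta(\Delta v,\Delta w)+(v,w)$. We
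assume throughout the Slater condition that some $v\in\Y$ has $|\nabla v|<1$ on
$\bar\Omega$. Then $y^*$ is the unique minimizer of
$J(v)=\frac12\A(v,v)-(y_d,v)$ over $\K$, and $u^*=-\Delta y^*$.

The Lagrange multiplier theorem for convex problems with a Slater point
\cite[\S8.3]{Lue} provides a finite measure $\mu\ge0$, carried by the compact set
\[
S=\{x\in\bar\Omega:\ |\nabla y^*(x)|=1\},
\]
such that $y^*$ minimizes $J(v)+\frac12\int_S(|\nabla v|^2-1)\,d\mu$ over $\Y$.
Differentiating in the direction $z-y^*$ gives
\begin{equation}\label{kkt}
(y_d,z-y^*)-\A(y^*,z-y^*)\le\int_S\nabla y^*\cdot\nabla(z-y^*)\,d\mu
\le\int_S(|\nabla z|-1)\,d\mu\qquad\forall z\in\Y.
\end{equation}
The adjoint state $p^*\in L^{r'}(\Omega)$, $r'=r/(r-1)$, is defined by
\begin{equation}\label{adjoint}
\int_\Omega p^*(-\Delta v)\,dx=(y^*-y_d,v)+\int_S\nabla y^*\cdot\nabla v\,d\mu
\qquad\forall v\in W^{2,r}(\Omega)\cap H^1_0(\Omega).
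\end{equation}
This is the adjoint state of \cite{PS}, where the measure has the opposite sign.

Since $y^*\in C^1(\bar\Omega)$ vanishes on $\partial\Omega$, its gradient
vanishes at the corners. Each point of $S$ is therefore the center of an open
disc $B$ that either lies in $\Omega$ or meets $\Omega$ in a half disc. In the
second case we let $R$ be the reflection in the diameter $B\cap\partial\Omega$,
and we extend functions from $B\cap\Omega$ to $B$ as odd functions.

\begin{lemma}\label{lem:holder}
For each $0<\alpha<1$ there is a constant $C$ such that
\[
|\nabla z(x)-\nabla z(x')|\le C|x-x'|^\alpha
\qquad\forall z\in\Y,\ x\in S,\ x'\in\bar\Omega .
\]
\end{lemma}

\begin{proof}
In each disc $B$ as above, $z\in H^2(B)$, and $z$ and $\Delta z$ are bounded
uniformly in $z\in\Y$. Interior $W^{2,q}$ estimates \cite[Chapter 9]{GT} with
$q=2/(1-\alpha)$ bound $z$ in $C^{1,\alpha}$ on a smaller concentric disc.
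Finitely many of the smaller discs cover $S$. This proves the claim when
$|x-x'|$ is below a fixed threshold. For the other pairs, use the boundedness of
$\Y$ in $C^1(\bar\Omega)$.
\end{proof}

\begin{lemma}\label{lem:mu}
If $0<\tau<\frac12$ and $p^*\in H^\tau(\Omega)$, then
\[
(\mu\times\mu)\{(x,x'):|x-x'|\le t\}\le Ct^{2\tau}\qquad\forall t>0.
\]
\end{lemma}

\begin{proof}
Fix $\kappa\in(2\tau,1)$ and a point of $S$. Take its disc $B$ so small that
$\nabla y^*(x)\cdot\nabla y^*(x')\ge\kappa$ for $x,x'\in B$. By \eqref{adjoint},
\begin{equation}\label{local}
\dv(\nabla y^*\,\mu)=\Delta p^*+y^*-y_d\qquad\text{in }\mathcal D'(B).
\end{equation}
At a boundary point, \eqref{local} holds once we add to $\mu$ its mirror image:
test \eqref{adjoint} with $\varphi-\varphi\circ R$, where
$\varphi\in C_c^\infty(B)$. The odd extension of $p^*$ lies in $H^\tau(B)$,
because extension by zero preserves $H^\tau$ for $\tau<\frac12$
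\cite[\S1.4.4]{Gri}.

Let $0\le\chi\in C_c^\infty(B)$ equal $1$ on a smaller concentric disc $B'$, and
set $m=\chi\mu$ and $\sigma=\nabla y^*\,m$. Finite measures have bounded Fourier
transforms, so they belong to $H^{\tau-2}(\R^2)$. Hence
\[
\dv\sigma=\chi(\Delta p^*+y^*-y_d)+(\nabla\chi\cdot\nabla y^*)\mu
\in H^{\tau-2}(\R^2).
\]
For $0<t\le1$ define
\[
g_t(x)=e^{-|x|^2/(2t^2)}
=\frac{t^2}{2\pi}\int_{\R^2}e^{-t^2|\xi|^2/2}e^{ix\cdot\xi}\,d\xi,
\qquad M(t)=\iint g_t(x-x')\,dm(x)\,dm(x').
\]
If $a,b$ are unit vectors with $a\cdot b\ge\kappa$, then
\[
-t^2a\cdot D^2g_t(x)\,b
=\Big(a\cdot b-\frac{(a\cdot x)(b\cdot x)}{t^2}\Big)g_t(x)
\ge\kappa g_t(x)-t\,\partial_tg_t(x).
\]
Apply this at the point $x-x'$ with $a=\nabla y^*(x)$ and $b=\nabla y^*(x')$,
and integrate against $m\times m$. With
$\hat\sigma(\xi)=\int e^{-ix\cdot\xi}\,d\sigma(x)$ we get
\[
\kappa M(t)-tM'(t)
\le\frac{t^4}{2\pi}\int_{\R^2}e^{-t^2|\xi|^2/2}\,|\xi\cdot\hat\sigma(\xi)|^2\,d\xi
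\le Ct^{2\tau}\|\dv\sigma\|_{H^{\tau-2}(\R^2)}^2,
\]
since $(t^2+t^2|\xi|^2)^{2-\tau}e^{-t^2|\xi|^2/2}\le C$. Thus
$-(t^{-\kappa}M)'\le Ct^{2\tau-\kappa-1}$. Integrating from $t$ to $1$ and using
$\kappa>2\tau$, we find $M(t)\le Ct^{2\tau}$.

As $g_t(x)\ge e^{-1/2}$ for $|x|\le t$, this is the claimed bound for the pairs
in $B'\times B'$. Finitely many discs $B'$ cover $S$, and for small $t$ any two
points of $S$ at distance at most $t$ lie in one of them. For the remaining $t$
the claim holds because $\mu$ is finite.
\end{proof}

\section{Finite element discretization}

We now recall the method of \cite{PS} and prove the one consistency estimate that
we need.

Let $\T_h$ be a quasi-uniform triangulation of $\Omega$ by closed triangles, with
mesh size $h\le1$. We write $\Delta_h$ for the elementwise Laplacian and $(f)_D$
for the mean of $f$ over a set $D$. For scalar or vector valued $f$, let $Q_hf$
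be the piecewise constant function with the values $(f)_T$, $T\in\T_h$.

The bubble enriched Morley space $V_h\subset H^1_0(\Omega)$ is the space of
Nilssen, Tai and Winther \cite{NTW}. Its local space is
$\mathbb P_2+b_T\mathbb P_1$, where $b_T$ is the cubic bubble on $T$. The degrees
of freedom are the vertex values, the edge means of the function, and the edge
means of its normal derivative. They are shared by neighboring triangles, and
those of the first two kinds vanish on $\partial\Omega$. On $V+V_h$ put
\[
\A_h(v,w)=\beta\sum_{T\in\T_h}\int_TD^2v:D^2w\,dx+(v,w),
\qquad\|v\|_h^2=\A_h(v,v).
\]
By \eqref{MT}, $\A_h=\A$ on $V$. The discrete admissible set is
\[
\K_h=\{v_h\in V_h:\ |Q_h\nabla v_h|\le1,\quad
Q_hu_a\le Q_h(-\Delta_hv_h)\le Q_hu_b\}.
\]

\noindent\textbf{The interpolation operator.} For $v\in V$, let $\pi_hv\in V_h$
have the same degrees of freedom as $v$. The divergence theorem on each triangle
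gives
\begin{equation}\label{commute}
Q_h\nabla\pi_hv=Q_h\nabla v,\qquad Q_h\Delta_h\pi_hv=Q_h\Delta v.
\end{equation}
Locally $\pi_h$ reproduces quadratics and $Q_h$ reproduces constants. Scaling and
the Bramble--Hilbert lemma \cite{DS} therefore yield
\begin{equation}\label{approx}
\|v-\pi_hv\|_h+\|\Delta v-Q_h\Delta v\|\le Ch^\tau\|v\|_{H^{2+\tau}(\Omega)},
\qquad0\le\tau<1.
\end{equation}
By \eqref{commute}, $\pi_h\K\subset\K_h$. So $\K_h$ is nonempty, and there is a
unique $y_h^*\in\K_h$ with
\begin{equation}\label{dvi}
\A_h(y_h^*,v_h-y_h^*)\ge(y_d,v_h-y_h^*)\qquad\forall v_h\in\K_h.
\end{equation}

\begin{lemma}\label{lem:fe}
Let $\phi\in V+V_h$ satisfy $Q_h\Delta_h\phi=0$, and let
$v\in V\cap H^{2+\tau}(\Omega)$ with $0<\tau<1$. Then
\[
\|\phi\|_{H^1(\Omega)}\le Ch\|\phi\|_h,\qquad
|\A_h(v,\phi)|\le Ch^\tau\|v\|_{H^{2+\tau}(\Omega)}\|\phi\|_h .
\]
\end{lemma}

\begin{proof}
The mean of $\nabla\phi$ over an interior edge is the same from both sides. For
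the normal component this is part of the definition of $V_h$, and for the
tangential component it follows from the continuity of $\phi$.

Consequently the lowest order Raviart--Thomas field $q$ with the same edge fluxes
as $\nabla\phi$ belongs to $H(\dv;\Omega)$, and $\dv q=Q_h\Delta_h\phi=0$. Since
$\phi\in H^1_0(\Omega)$, we have $(q,\nabla\phi)=0$. The elementwise
interpolation estimate $\|\nabla\phi-q\|_{L^2(T)}\le Ch|\phi|_{H^2(T)}$
\cite[\S2.5]{BBF} now gives
\[
\|\nabla\phi\|\le\|\nabla\phi-q\|\le Ch\|\phi\|_h,
\]
and the first claim follows from the Poincar\'e inequality.

Next let $\psi$ be the continuous piecewise linear nodal interpolant of
$\nabla v\in H^{1+\tau}(\Omega)^2\subset C(\bar\Omega)^2$. It satisfies
$\|D^2v-D\psi\|\le Ch^\tau\|v\|_{H^{2+\tau}(\Omega)}$ \cite{DS}. Let $\bn$ and
$\bt$ be the outer unit normal and the counterclockwise unit tangent of
$\partial T$. As $D\psi$ is constant on $T$, the divergence theorem gives
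\[
\int_T\big(D\psi:D^2\phi-\dv\psi\,\Delta\phi\big)\,dx
=\int_{\partial T}\big((\partial_{\bt}\psi\cdot\bn)\,\partial_{\bt}\phi
-(\partial_{\bt}\psi\cdot\bt)\,\partial_{\bn}\phi\big)\,ds .
\]
Sum over $T$. The two contributions of an interior edge cancel, because $\psi$ is
continuous and linear along the edge, the means of $\nabla\phi$ agree, and $\bn$
and $\bt$ change sign. On a boundary edge $\phi=0$, and $\psi\cdot\bt=0$ because
$\partial_{\bt}v$ vanishes at both endpoints. Moreover
$\int_T\dv\psi\,\Delta\phi\,dx=0$ by hypothesis. Hence
$\sum_T\int_TD\psi:D^2\phi\,dx=0$, so that
\[
\A_h(v,\phi)=\beta\sum_{T\in\T_h}\int_T(D^2v-D\psi):D^2\phi\,dx+(v,\phi).
\]
The second claim follows from the Cauchy--Schwarz inequality and the first claim.
\end{proof}

\section{Error Estimates}

This section contains the main estimate, from which we then deduce \eqref{PS}.

\begin{theorem}\label{thm}
Let $\Omega$ be a convex polygon, let $\T_h$ be quasi-uniform, and let the Slater
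condition hold. If $0<\tau<\frac12$, $y^*\in H^{2+\tau}(\Omega)$ and
$p^*\in H^\tau(\Omega)$, then the solution $y_h^*$ of \eqref{dvi} satisfies
\[
\|y^*-y_h^*\|_h\le Ch^\tau .
\]
\end{theorem}

\begin{proof}
Put $e_h=y_h^*-\pi_hy^*$ and $N=\|e_h\|_h+h^\tau$.

\emph{Step 1: the comparison state.} Since $y_h^*\in\K_h$, there is a piecewise
constant function $\theta$ with values in $[0,1]$ such that
\[
\tilde u=(1-\theta)u_a+\theta u_b\quad\text{satisfies}\quad
Q_h\tilde u=Q_h(-\Delta_hy_h^*).
\]
Let $z\in\Y$ solve $-\Delta z=\tilde u$, and set $\phi=z-y^*-e_h$. By
\eqref{commute},
\begin{equation}\label{means}
Q_h\Delta_h\phi=0,\qquad Q_h\nabla\phi=Q_h\nabla z-Q_h\nabla y_h^*,
\end{equation}
and
\[
-\Delta(z-y^*)=(\tilde u-Q_h\tilde u)-Q_h\Delta_he_h+(Q_hu^*-u^*).
\]
The first term on the right is $O(h)$ because $u_a$ and $u_b$ are Lipschitz, and
the last is $O(h^\tau)$ in $L^2(\Omega)$ by \eqref{approx}. Thus
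$\|z-y^*\|_{H^2(\Omega)}\le CN$, and so $\|\phi\|_h\le CN$. Lemma~\ref{lem:fe}
gives
\begin{equation}\label{phi}
\|\phi\|_{H^1(\Omega)}\le ChN,\qquad|\A_h(y^*,\phi)|\le Ch^\tau N.
\end{equation}

\emph{Step 2: the two optimality conditions.} Take $v_h=\pi_hy^*$ in \eqref{dvi}
and substitute $e_h=(z-y^*)-\phi$. Using \eqref{approx}, \eqref{phi} and
\eqref{kkt}, we obtain
\begin{align}
\|e_h\|_h^2&\le(y_d,e_h)-\A_h(\pi_hy^*,e_h)\notag\\
&=\A_h(y^*-\pi_hy^*,e_h)+\big[\A_h(y^*,\phi)-(y_d,\phi)\big]
+\big[(y_d,z-y^*)-\A(y^*,z-y^*)\big]\notag\\
&\le Ch^\tau N+\int_S(|\nabla z|-1)\,d\mu .\label{basic}
\end{align}

\emph{Step 3: the gradient constraint.} Let $x\in S\cap T$. We use
$|(\nabla y_h^*)_T|\le1$, then \eqref{means}, and then Lemma~\ref{lem:holder}
with $\alpha=2\tau$:
\begin{align}
|\nabla z(x)|-1\le|\nabla z(x)-(\nabla y_h^*)_T|
&\le|\nabla z(x)-(\nabla z)_T|+|(\nabla\phi)_T|\label{point}\\
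&\le Ch^{2\tau}+Ch^{-1}\|\nabla\phi\|_{L^2(T)}.\notag
\end{align}
Each point lies in a bounded number of triangles, so Lemma~\ref{lem:mu} with
$t=h$ gives $\sum_T\mu(T)^2\le Ch^{2\tau}$. By the Cauchy--Schwarz inequality and
\eqref{phi},
\begin{equation}\label{gradient}
\int_S(|\nabla z|-1)\,d\mu
\le Ch^{2\tau}+Ch^{-1}\Big(\sum_{T\in\T_h}\mu(T)^2\Big)^{1/2}\|\nabla\phi\|
\le Ch^\tau N.
\end{equation}
Now \eqref{basic} reads $\|e_h\|_h^2\le Ch^\tau(\|e_h\|_h+h^\tau)$. Hence
$\|e_h\|_h\le Ch^\tau$, and \eqref{approx} finishes the proof.
\end{proof}

With the discrete control $u_h^*=-\Delta_hy_h^*$, we recover Theorem 4.1 and
Corollary 4.2 of \cite{PS}.

\begin{corollary}\label{cor}
Let $\Omega$, $\T_h$ and the Slater condition be as in Theorem~\ref{thm}. Suppose
that $y^*\in H^{2+\gamma}(\Omega)$ and $p^*\in W^{\gamma,2/(1+\delta)}(\Omega)$,
where $\gamma>0$ and $0<\delta\le1$. Then
\[
\|y^*-y_h^*\|_h+\|u^*-u_h^*\|\le Ch^\tau,\qquad
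\tau=\min\{\gamma-\delta,\,1-\gamma-\delta,\,\gamma\}.
\]
The same estimate holds for every $\tau\le\gamma-\delta$ with $\tau<\frac12$.
\end{corollary}

\begin{proof}
The minimum is at most $\frac12-\delta$, the average of its first two entries, so
it suffices to prove the last statement. Also
$\|u^*-u_h^*\|\le C\|y^*-y_h^*\|_h$. If $\tau>0$, then
$W^{\gamma,2/(1+\delta)}(\Omega)\subset H^{\gamma-\delta}(\Omega)\subset
H^\tau(\Omega)$ by the Sobolev embedding theorem, and Theorem~\ref{thm} applies.
If $\tau\le0$, we only need the error to be bounded. This follows from the first
line of \eqref{basic} and from \eqref{approx} with exponent $0$.
\end{proof}

\begin{remark}
The hypotheses of Corollary~\ref{cor} are the regularity statements of
\cite[Section 2]{PS} for $y^*$ and $p^*$, with the integrability exponent
$s=2/(1+\delta)$ used in the proof there. The further property
$\mu\in W^{-\gamma,s}(\Omega)$ invoked in \cite{PS} is not needed. The general
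result $p^*\in W^{1-2/r-\epsilon,r'}(\Omega)$, quoted in \cite{PS} from
\cite{OW}, corresponds to $\gamma<\delta$. A positive exponent in \eqref{PS} is
therefore an assumption on the adjoint state, both there and here.

The assumption on the state concerns only the corners. By \eqref{kkt} and
\eqref{adjoint}, $u^*=\max\{u_a,\min\{u_b,-p^*/\beta\}\}$, so for
$0<\tau<\frac12$ the condition $p^*\in H^\tau(\Omega)$ implies
$u^*\in H^\tau(\Omega)$. Then $y^*\in H^{2+\tau}(\Omega)$ as soon as
$\tau<\pi/\omega-1$, where $\omega$ is the largest angle of $\Omega$ \cite{Dau}.
This is automatic if $\omega\le2\pi/3$.
\end{remark}

\begin{remark}
For $0<\tau<\frac13$, Theorem~\ref{thm} holds without the assumption on $p^*$,
and Lemma~\ref{lem:mu} can be skipped. Only Step 3 changes. Put
$\ell=h^{1-\tau}\ge h$. For $x\in S$, let $D$ be the union of the triangles that
meet the disc of radius $\ell$ about $x$. Then $D$ lies within distance $2\ell$
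of $x$, and $|D|\ge c\ell^2$ with $c>0$ depending only on $\Omega$. Means over
$D$ are convex combinations of element means, so \eqref{point} holds with $D$ in
place of $T$. Lemma~\ref{lem:holder} with $\alpha=2\tau/(1-\tau)<1$ and
\eqref{phi} give
\[
|\nabla z(x)|-1\le C\ell^\alpha+C\ell^{-1}\|\nabla\phi\|\le Ch^\tau N .
\]
Since $\mu$ is finite, the integral in \eqref{gradient} is again at most
$Ch^\tau N$. For $\tau\ge\frac13$ we make no claim without the assumption on
$p^*$.
\end{remark}

\end{document}
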